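# Piecewise rational NCP functions of maximal smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider NCP functions with finitely many rational pieces, with numerators of degree at most $p$ and denominators of degree at most $q$, whose modulus is comparable to $|\min\{a,b\}|$ near the origin. We prove that their highest possible order of continuous differentiability away from the origin is exactly $2\min\{q,p-1\}$. The bound holds for any number and shape of pieces, and an explicit concave function with three pieces attains it. Among homogeneous functions on three given sectors of angle less than $\pi$, an extremal function is unique up to a factor. For suitable sectors, the normalized extremal functions tend to the Fischer–Burmeister function at the rate $O(1/q)$. The function in the QP-free method of Wang and Pu, stated there to be $C^2$ away from the origin, is only $C^1$. Changing its third piece and that piece's sector makes it $C^2$, which is optimal for linear denominators.

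**Keywords:** Constrained optimization; QP-free algorithm; NCP function; Piecewise rational function; Lower bound

## 1. Introduction

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m .$$
Given an NCP function $\phi$, its Karush–Kuhn–Tucker conditions become the equations
$$\nabla f(x)+\sum_j\lambda_j\nabla g_j(x)=0,\qquad \phi(-g_j(x),\lambda_j)=0,\quad j=1,\dots,m .$$
Qi and Qi [1] built a QP-free method on the Fischer–Burmeister function $a+b-\sqrt{a^2+b^2}$ [2]. This function is comparable to $\min\{a,b\}$ [3] and analytic away from the origin. The same is true of the Kanzow–Kleinmichel functions [4]. L. Qi [5] introduced the wider class of regular pseudo-smooth NCP functions. In [6] he gave a piecewise linear-rational member comparable to the minimum, so one derivative can be had without a square root.

The QP-free methods of Zhou and Pu [7] and of Wang and Pu [8] use
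$$\psi(a,b)=\begin{cases}3a-a^2/b,& b\ge a,\ a+3b>0,\\ 3b-b^2/a,& a>b,\ 3a+b>0,\\ 9(a+b),&\text{otherwise.}\end{cases}\tag{1}$$
Proposition 2.1 of [8] asserts that $\psi$ is $C^2$ away from the origin and that its gradients stay away from zero. However, the first and third pieces differ by $-(a+3b)^2/b$, so $\psi$ is only $C^1$. We ask how smooth a function of this kind can be, and obtain the following answers.

* A piecewise rational NCP function of type $(p,q)$ that is comparable to the minimum near the origin is at most $C^{2\min\{q,p-1\}}$ away from the origin. In particular, $k$ derivatives need denominators of degree at least $k/2$, whatever the numerators (Theorem 4.1).
* For all $p\ge1$ and $q\ge0$, a concave function with three pieces attains this bound (Theorems 3.1 and 4.1).
* On three given sectors of angle less than $\pi$, maximal smoothness determines a homogeneous NCP function up to a factor (Theorem 5.1). For suitable sectors, the extremal functions converge to the functions of [2,4], with regularity constants independent of the degree (Theorem 5.2).

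For homogeneous functions the bound is a degree count. The general case, which allows curved pieces and cusps, needs a local argument. The main work is to attain the bound with the right zero set and no poles. We know of no earlier determination of this optimum. Our results concern the NCP function, and we do not revisit the convergence theorems of [8].

Some ingredients come from other fields. The polynomial identities behind Lemma 3.1 are known for arrangements of three lines with multiplicities. Wakamiko [9] found a basis of the relevant module. Feigin, Wang and Yoshinaga [10], following work on quasi-invariants such as [11], expressed a basis by the integrals that we use. Lemma 3.2 is a case of a moment inequality of Borell [12]. The case $q_1=q_2=0$ of Lemma 3.3 corresponds to the convexity of certain Stolarsky means [13]. In one variable, convex $C^2$ splines with linear denominators go back to Schaback [14]. We prove all the statements that we need from these sources.

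## 2. Preliminaries

We write $z=(a,b)$ and use the Euclidean norm. A *form* is a homogeneous polynomial. A function is *positively homogeneous* if $\phi(tz)=t\phi(z)$ for $t\ge0$.

### 2.1. Definitions

**Definition 2.1** (*NCP function*). A function $\phi:\mathbb R^2\to\mathbb R$ is an NCP function if its zero set is $Z=\{a\ge0,\ b\ge0,\ ab=0\}$.

**Definition 2.2** (*Type $(p,q)$*). Let $U$ be a neighbourhood of the origin. A continuous function $\phi$ on $U$ is piecewise rational of type $(p,q)$ if there are finitely many real polynomials $P_i,Q_i$, with $\deg P_i\le p$ and $\deg Q_i\le q$, such that for every $z\in U\setminus\{0\}$ some $i$ satisfies
$$Q_i(z)\neq0,\qquad \phi(z)=P_i(z)/Q_i(z).$$

**Definition 2.3** (*Comparability*). The function $\phi$ is comparable to the minimum on $U$ if, for some $0<c\le C$,
$$c\,|\min\{a,b\}|\le|\phi(a,b)|\le C\,|\min\{a,b\}|\quad\text{on }U.\tag{2}$$

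### 2.2. Two criteria for comparability

The first criterion shows that, for Lipschitz functions, (2) follows from the properties listed in [8, Proposition 2.1].

**Proposition 2.1.** *Let $\phi$ be a Lipschitz NCP function that is $C^1$ away from the origin, with $\|\nabla\phi\|\ge c>0$ there. Then (2) holds on $\mathbb R^2$.*

**Proof.** We have $|\min\{a,b\}|\le\operatorname{dist}(z,Z)\le\sqrt2\,|\min\{a,b\}|$, so the Lipschitz property gives the upper bound.

For $0<c'<c$, let $w$ minimize $|\phi(w)|+c'\|w-z\|$. If $\phi(w)\ne0$, then $w\neq0$ and minimality gives $\|\nabla\phi(w)\|\le c'$, which is false. Thus $w\in Z$, and $c'\operatorname{dist}(z,Z)\le|\phi(z)|$. □

**Proposition 2.2.** *Let $\phi:\mathbb R^2\to\mathbb R$ be concave and positively homogeneous, with $\phi(1,0)=\phi(0,1)=0<\phi(1,1)$. Then $\phi$ is an NCP function and*
$$\phi(1,1)\le\frac{\phi(a,b)}{\min\{a,b\}}\le-\phi(-1,-1)\quad\text{for }(a,b)\notin Z.\tag{3}$$
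*Every supergradient $(\alpha,\beta)$ of $\phi$ satisfies*
$$\alpha\ge0,\qquad\beta\ge0,\qquad\alpha+\beta\ge\phi(1,1).\tag{4}$$

**Proof.** The function $\phi$ is superadditive and vanishes on $Z$. Let $t=\min\{a,b\}$. Since $z-(t,t)\in Z$, superadditivity gives
$$\phi(t,t)\le\phi(z)\le-\phi(-t,-t).$$
Dividing by $t$ gives (3) for either sign of $t$.

By homogeneity, a supergradient satisfies $\alpha a+\beta b\ge\phi(a,b)$ for all $(a,b)$. The points $(1,0)$, $(0,1)$ and $(1,1)$ give (4). □

## 3. Description of the functions

Fix integers $q_1,q_2,q_3\ge0$ and put $\sigma=q_1+q_2+q_3$. Let $u_1,u_2$ be independent linear forms in $z$, and let $u_3=-u_1-u_2$. The plane is the union of the three sectors
$$S_l=\{z: u_l=\max\{u_1,u_2,u_3\}\}.$$
In this section and in Section 5, $(i,j,l)$ is a cyclic permutation of $(1,2,3)$, and
$$\delta_l=u_j-u_i,\qquad N_l=q_i+q_j+1 .$$
With $t_s=(1-s)u_i+su_j$, define
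$$\begin{aligned}Q_l&=\int_0^1s^{q_i}(1-s)^{q_j}(u_l-t_s)^{q_l}\,ds,\\ P_l&=\int_0^1t_s\,s^{q_i}(1-s)^{q_j}(u_l-t_s)^{q_l}\,ds.\end{aligned}\tag{5}$$
These are forms of degrees $q_l$ and $q_l+1$, and $Q_l>0$ on $S_l\setminus\{0\}$. Set
$$M=M_l:=P_l/Q_l\ \text{ on }S_l\setminus\{0\},\qquad M(0)=0.\tag{6}$$
When the $u_l$ are distinct, $M$ is the mean of the probability density proportional to $|w(t)|$ on the interval between the two smallest of them, where
$$w(t)=(t-u_1)^{q_1}(t-u_2)^{q_2}(t-u_3)^{q_3}.$$
Statements about smoothness across a ray always exclude the origin.

**Lemma 3.1.** *There are constants $\kappa_l\ne0$ such that*
$$P_iQ_j-P_jQ_i=\kappa_l\,\delta_l^{N_l}.\tag{7}$$
*Consequently $M$ is well defined and continuous. It is $C^{q_i+q_j}$ but not $C^{q_i+q_j+1}$ across $S_i\cap S_j$. The forms $Q_i,Q_j$ are coprime.*

**Proof.** Call a triple $X=(X_1,X_2,X_3)$ of forms of a common degree *admissible* if $X_1+X_2+X_3=0$ and $\delta_l^{N_l}$ divides $X_l$ for each $l$. For admissible $X,Y$, put
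$$[X,Y]=X_1Y_2-X_2Y_1=X_2Y_3-X_3Y_2=X_3Y_1-X_1Y_3 .$$
The $\delta_l$ are pairwise non-proportional. Hence $[X,Y]$ is divisible by $\Delta=\prod_l\delta_l^{N_l}$, which has degree $2\sigma+3$.

The substitution $t=t_s$ gives
$$I_l:=\int_{u_i}^{u_j}w\,dt=(-1)^{q_j+q_l}\delta_l^{N_l}Q_l,\qquad J_l:=\int_{u_i}^{u_j}tw\,dt=(-1)^{q_j+q_l}\delta_l^{N_l}P_l .$$
So $I$ and $J$ are admissible, of degrees $\sigma+1$ and $\sigma+2$. Therefore $[J,I]=\kappa\Delta$ for a constant $\kappa$.

Where $u_1<u_2<u_3$, we have $J_3/I_3\in(u_1,u_2)$ and $J_1/I_1\in(u_2,u_3)$. Hence $\kappa\neq0$. Dividing $J_iI_j-J_jI_i=\kappa\Delta$ by $\delta_i^{N_i}\delta_j^{N_j}$ gives (7).

Thus $M_i-M_j=\kappa_l\delta_l^{N_l}/(Q_iQ_j)$. On the ray $S_i\cap S_j\setminus\{0\}$ we have $\delta_l=0$ and $Q_i,Q_j>0$, which proves the smoothness statement. Continuity at the origin follows from homogeneity. By (7), a common irreducible factor of $Q_i$ and $Q_j$ would be a multiple of $\delta_l$. This is impossible because $Q_i>0$ on that ray. □

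We next prove that $M$ is concave. After renumbering, consider the open cone $u_1<u_2<u_3$. There
$$M=u_1+(u_2-u_1)\,\mu(x),\qquad x=\frac{u_3-u_1}{u_2-u_1}>1,\tag{8}$$
where $\mu(x)=\mathbb E[s]$ for the density proportional to $s^{q_1}(1-s)^{q_2}(x-s)^{q_3}$ on $(0,1)$. If $q_3=0$, then $\mu$ is constant.

Put $\nu=q_1+q_2$ and $Y=x-s$. Differentiation under the integral sign gives
$$\mu'=q_3\operatorname{Cov}(s,1/Y)=q_3\big(\mathbb E[Y]\,\mathbb E[1/Y]-1\big).\tag{9}$$

**Lemma 3.2.** *If $q_3\ge1$, then $0<\mu'(x)<\dfrac{\nu+1}{\sigma+2}$ for $x>1$, and $\mu'(x)\to0$ as $x\to\infty$.*

**Proof.** Positivity follows from (9) and the Cauchy–Schwarz inequality. The limit follows from $x-1\le Y\le x$.

Write $r=q_3$. On $(0,\infty)$, let $\omega(y)=(x-y)^{q_1}(1-x+y)^{q_2}$ for $x-1<y<x$, and $\omega=0$ elsewhere. With $m_n(\omega)=\int_0^\infty y^n\omega\,dy$, we have
$$\mathbb E[Y]\,\mathbb E[1/Y]=\frac{m_{r+1}(\omega)\,m_{r-1}(\omega)}{m_r(\omega)^2}.$$

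Let $\omega_0(y)=A(T-y)^\nu$ for $0<y<T$, and $\omega_0=0$ elsewhere. The beta integral gives
$$\frac{m_n(\omega_0)}{m_{n-1}(\omega_0)}=\frac{Tn}{n+\nu+1}.$$
We can therefore choose $A,T>0$ so that $\omega$ and $\omega_0$ have the same moments of orders $r-1$ and $r$.

Near $y=0$ we have $\omega<\omega_0$, so the set $\{\omega>\omega_0\}\subset(x-1,x)$ is nonempty. This set is an interval. For $\nu>0$ the reason is that $\omega^{1/\nu}$ is concave on $(x-1,x)$ and $\omega_0^{1/\nu}$ is convex. For $\nu=0$, $\omega$ is constant there and $\omega_0$ is nonincreasing.

Let $y_1,y_2$ be its endpoints. Then
$$y^{r-1}(y-y_1)(y-y_2)(\omega-\omega_0)\le0,$$
with strict inequality for small $y>0$. Integration gives $m_{r+1}(\omega)<m_{r+1}(\omega_0)$. By (9),
$$\mu'<\frac{(r+1)(\sigma+1)}{\sigma+2}-r=\frac{\nu+1}{\sigma+2}.\qquad\square$$

**Lemma 3.3.** *If $q_3\ge1$, then $\mu''(x)<0$ for $x>1$.*

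**Proof.** The derivative of $s^{q_1+1}(1-s)^{q_2+1}(x-s)^{q_3}$ has integral zero over $(0,1)$. Hence
$$(q_1+1)(1-\mu)-(q_2+1)\mu=q_3\,\mathbb E\!\left[\frac{s(1-s)}{x-s}\right].$$
Insert $\frac{s(1-s)}{x-s}=s+x-1-\frac{x(x-1)}{Y}$ to obtain
$$q_3\,x(x-1)\,\mathbb E[1/Y]=(\sigma+2)\mu+q_3(x-1)-q_1-1 .$$
Together with (9) and $\mathbb E[Y]=x-\mu$, this gives the Riccati equation
$$x(x-1)\mu'=-(\sigma+2)\mu^2+\big((\nu+2)x+q_1+q_3+1\big)\mu-(q_1+1)x .$$

Differentiate twice. At any point where $\mu''=0$, we find
$$x(x-1)\mu'''=2\mu'\big(\nu+1-(\sigma+2)\mu'\big),$$
which is positive by Lemma 3.2. So $\mu''$ can cross zero only upwards.

If $\mu''(x_0)\ge0$ for some $x_0>1$, it follows that $\mu''>0$ on $(x_0,\infty)$. Then $\mu'$ is positive and increasing there, which contradicts $\mu'\to0$. □

**Lemma 3.4.** *The function $M$ is concave on $\mathbb R^2$.*

**Proof.** The lines $\delta_l=0$ cut the plane into six open cones. On each of them, (8) expresses $M$ as a linear function plus the perspective of a concave function. So $M$ is concave on each cone.

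Across a ray $u_i=u_j<u_l$, the function $M=M_l$ is analytic. Across a ray $u_i=u_j>u_l$, it is $C^1$ by Lemma 3.1, unless $q_i=q_j=0$. In that case, near the ray,
$$M=u_l+\frac{q_l+1}{q_l+2}\big(\min\{u_i,u_j\}-u_l\big),$$
which is concave. Hence $M$ is concave along every line that misses the origin. By continuity it is concave along every line. □

We now choose a parameter $\tau>0$ and take
$$u_1=a-b+\tau(a+b),\qquad u_2=b-a+\tau(a+b),\qquad u_3=-2\tau(a+b).\tag{10}$$
Define
$$\phi(a,b)=M(a,b)-a\,M(1,0)-b\,M(0,1).\tag{11}$$

**Theorem 3.1.** *For all integers $q_1,q_2,q_3\ge0$ and all $\tau>0$, the function (11) has the following properties.*

(I) *It is a concave, positively homogeneous NCP function with $\phi(1,1)>0$, and it satisfies (3) and (4).*

(II) *On $S_l\setminus\{0\}$ it is a quotient of forms of degrees $q_l+1$ and $q_l$, with positive denominator. It is $C^{q_i+q_j}$ across $S_i\cap S_j$.*

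(III) *If at most one $q_l$ is zero, then $\phi$ is strongly semismooth and $\phi^2$ is $C^1$ on $\mathbb R^2$.*

**Proof.** Part (II) follows from (5), (6) and Lemma 3.1.

By Lemma 3.4, $\phi$ is concave. It vanishes at $(1,0)$ and $(0,1)$, so it is nonnegative on the segment between them. If $\phi(1,1)=0$, concavity makes $\phi$ vanish on that segment, and hence on the first quadrant. But $(1,1)\in S_1\cap S_2$, and $\phi$ is not $C^\infty$ there by Lemma 3.1. Thus $\phi(1,1)>0$, and Proposition 2.2 gives (I).

In case (III), $\phi$ is $C^1$ away from the origin and has analytic pieces. So its gradient is locally Lipschitz there, and it is bounded by homogeneity. At the origin, $\phi$ is directionally differentiable, and Euler's identity $\phi(z)-\nabla\phi(z)^Tz=0$ gives strong semismoothness. Finally, $\phi^2=O(\|z\|^2)$ and $\nabla(\phi^2)=O(\|z\|)$, so $\phi^2$ is $C^1$. □

## 4. Lower bound on the degree

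In this section $\phi$ is any function satisfying the assumptions below, and $P_i,Q_i$ are the polynomials of Definition 2.2.

**Assumptions**

A1: $\phi$ is piecewise rational of type $(p,q)$, with $p\ge1$, on an open disc $U$ centred at the origin.

A2: $\phi$ is $C^k$ on $U\setminus\{0\}$.

A3: $\phi$ is comparable to the minimum on $U$.

For a nonzero polynomial $P$, let $\operatorname{ord}P$ be the degree of its lowest homogeneous part. Put $\operatorname{ord}(P/Q)=\operatorname{ord}P-\operatorname{ord}Q$ and $\operatorname{ord}0=\infty$. Orders add under multiplication, and the order of a sum is at least the smaller order.

We may assume that the fractions $R_i=P_i/Q_i$ are in lowest terms and pairwise distinct. Put $G_{ij}=P_iQ_j-P_jQ_i$. Let $W$ be the product of all $Q_i$, all nonzero $P_i$, and all $G_{ij}$ with $i<j$.

On $\Omega=\{z\in U: z\ne0,\ W(z)\neq0\}$, the $R_i$ are continuous and take distinct values. Since $\phi$ is continuous, it equals a single $R_i$ on each component of $\Omega$.

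**Lemma 4.1.** *Assume A1 and A2. Every sufficiently small circle centred at the origin meets $\{W=0\}$ in finitely many points. If $\phi=R_i$ and $\phi=R_j$, with $i\ne j$, on two consecutive arcs between these points, then $\operatorname{ord}G_{ij}\ge k+1$.*

**Proof.** Coprime polynomials in two variables have finitely many common zeros. Apply this to pairs of distinct irreducible factors of $W$, and to each such factor together with one of its nonzero partial derivatives. In a small punctured disc, every zero of $W$ is then a zero of exactly one irreducible factor $F$, and $\nabla F\neq0$ at that zero. After shrinking the disc, only factors with $F(0)=0$ vanish in it. Such a factor is coprime to $a^2+b^2-\rho^2$ for $\rho>0$. This proves the first claim.

Near the common endpoint of the two arcs, $\{W=0\}$ is a smooth curve $\Gamma\subset\{F=0\}$. We have $\phi=R_i$ on one side of $\Gamma$ and $\phi=R_j$ on the other. Thus the $C^k$ functions $Q_i\phi-P_i$ and $Q_j\phi-P_j$ vanish on $\Gamma$ with all their derivatives up to order $k$. So does
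$$G_{ij}=Q_i(Q_j\phi-P_j)-Q_j(Q_i\phi-P_i).$$

Write $G_{ij}=F^eH$ with $F\nmid H$, and choose a point of $\Gamma$ where $H\neq0$. There the $e$-th derivative of $G_{ij}$ normal to $\Gamma$ is nonzero. Hence $e\ge k+1$. Since $F(0)=0$, we get $\operatorname{ord}G_{ij}\ge k+1$. □

**Lemma 4.2.** *Assume A1, A2, $\phi(z)=O(\|z\|)$ and $k>2\min\{q,p-1\}$. Then, for every $v$ outside finitely many lines through the origin,*
$$\phi(tv)+\phi(-tv)=O(t^2)\quad\text{as }t\downarrow0.$$

**Proof.** Take $v\neq0$ at which the lowest homogeneous part of $W$ does not vanish. Then $\pm tv\in\Omega$ for small $t>0$. Moreover, if $R$ is a nonzero piece or a nonzero difference of two pieces, then $|R(\pm tv)|$ has exact order $t^{\operatorname{ord}R}$.

There are $i,j$ with $\phi(tv)=R_i(tv)$ and $\phi(-tv)=R_j(-tv)$ for all small $t>0$. Both pieces have order at least $1$. If both have order at least $2$, we are done. Otherwise, after changing the sign of $v$ if necessary, $\operatorname{ord}R_i=1$.

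Follow a small circle from the direction $v$ to the direction $-v$. Suppose that a piece $R_l$ of order $1$ is followed by a different piece $R_n$. We claim that
$$\operatorname{ord}(R_l-R_n)\ge2.\tag{12}$$

If $k\ge2q+1$, Lemma 4.1 gives $\operatorname{ord}(R_l-R_n)\ge k+1-2q\ge2$.

Otherwise $k\ge2p-1$, and so $\operatorname{ord}G_{ln}\ge2p$. If $P_n=0$, then $Q_n$ is constant and $\operatorname{ord}G_{ln}=\operatorname{ord}P_l\le p$, a contradiction. So $P_n\neq0$. Since $\operatorname{ord}Q_l=\operatorname{ord}P_l-1\le p-1$,
$$\operatorname{ord}\Big(\frac{R_l}{R_n}-1\Big)=\operatorname{ord}\frac{G_{ln}}{P_nQ_l}\ge2p-(2p-1)=1 .$$
Thus $\operatorname{ord}R_n=\operatorname{ord}R_l=1$, and (12) follows.

In either case $R_n$ again has order $1$. Induction along the circle gives $\operatorname{ord}(R_i-R_j)\ge2$. The rational function $t\mapsto R_i(tv)$ has an expansion $\alpha t+O(t^2)$, valid for both signs of $t$. Hence $\phi(\pm tv)=\pm\alpha t+O(t^2)$. □

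**Theorem 4.1.** *Under A1–A3,*
$$k\le2\min\{q,\,p-1\}.$$
*For all $p\ge1$ and $q\ge0$, equality is attained by a concave, positively homogeneous NCP function with three pieces that satisfies (2) on $\mathbb R^2$.*

**Proof.** Suppose that $k$ is larger. Choose $0<\varepsilon<c/C$ such that Lemma 4.2 applies to $v=(1,\varepsilon)$. By (2),
$$|\phi(tv)+\phi(-tv)|\ge|\phi(-tv)|-|\phi(tv)|\ge(c-C\varepsilon)\,t ,$$
which contradicts the lemma.

For equality, apply Theorem 3.1 with $q_1=q_2=q_3=\min\{q,p-1\}$. □

**Remark 4.1.** Assumption A3 cannot be omitted. Mangasarian's NCP function [15]
$$a|a|^k+b|b|^k-|a-b|^{k+1}$$
is piecewise polynomial and $C^k$.

## 5. Uniqueness and limit of the functions

We now show that, on three sectors, maximal smoothness forces the construction of Section 3. Neither concavity nor comparability is assumed.

**Assumptions**

B1: Three rays from the origin divide the plane into closed sectors $S_1,S_2,S_3$, each of angle less than $\pi$.

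B2: $\tilde\phi$ is an NCP function. On $S_l\setminus\{0\}$ it equals $R_l=\tilde P_l/\tilde Q_l$, where $\tilde P_l,\tilde Q_l$ are forms of degrees $q_l+1$ and $q_l$, and $\tilde Q_l$ has no zero there.

B3: $\tilde\phi$ is $C^{q_i+q_j}$ across each ray $S_i\cap S_j$.

Under B1, choose generators $v_l$ of $S_i\cap S_j$ with $v_1+v_2+v_3=0$. Define linear forms by $u_l(v_l)=-2$ and $u_l(v_i)=u_l(v_j)=1$. Their sum is zero, and $S_l$ is the set where $u_l$ is largest. So (5) and (6) define a function $M$ for these sectors, and Lemmas 3.1–3.4 apply to it.

**Lemma 5.1.** *Every admissible triple $X$ of degree $\sigma+1$ is a constant multiple of $I$.*

**Proof.** The forms $[X,I]$ and $[J,X]$ are divisible by $\Delta$ and have degrees $2\sigma+2$ and $2\sigma+3$. Hence $[X,I]=0$ and $[J,X]=\kappa'\Delta$ for a constant $\kappa'$. Cramer's identity
$$[J,I]\,X=[X,I]\,J+[J,X]\,I$$
gives $X=(\kappa'/\kappa)I$. □

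**Theorem 5.1.** *Under B1–B3, there is a constant $\gamma\neq0$ such that*
$$\tilde\phi(a,b)=\gamma\big(M(a,b)-aM(1,0)-bM(0,1)\big).$$
*In particular, $\tilde\phi$ is concave or convex, and it is not $C^{q_i+q_j+1}$ across any ray $S_i\cap S_j$.*

**Proof.** The form $\tilde P_i\tilde Q_j-\tilde P_j\tilde Q_i$ has degree $N_l$, and by B3 it is divisible by $\delta_l^{N_l}$. So there are constants $c_l$ with
$$R_i-R_j=\frac{c_l\,\delta_l^{N_l}}{\tilde Q_i\tilde Q_j}.$$
Adding these three equations shows that $X_l=c_l\delta_l^{N_l}\tilde Q_l$ is an admissible triple of degree $\sigma+1$.

If $X=0$, the three pieces are one rational function, which is odd. By continuity $\tilde\phi$ is odd, so $\tilde\phi(-1,0)=0$. This contradicts B2.

By Lemma 5.1, $X$ is therefore a nonzero multiple of $I$, and each $\tilde Q_l$ is a constant multiple of $Q_l$. Rescale the numerators and denominators so that $\tilde Q_l=Q_l$, and redefine $c_l$ and $X$ accordingly.

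By (7) and the same argument, the triple $(\kappa_l\delta_l^{N_l}Q_l)_l$ is also a nonzero multiple of $I$. Hence $c_l=\gamma\kappa_l$ for a single constant $\gamma\ne0$.

It follows that $R_l-\gamma M_l$ is the same rational function for all $l$. Its reduced denominator divides the coprime forms $Q_1$ and $Q_2$, so it is a linear form. The conditions $\tilde\phi(1,0)=\tilde\phi(0,1)=0$ determine this form. The last assertions follow from Lemmas 3.4 and 3.1. □

We finally let the degree grow. Take the forms (10) and $q_1=q_2=q_3=q\ge1$. Put
$$r=\sqrt{(u_1^2+u_2^2+u_3^2)/6},\qquad h=-M/r\quad(z\neq0).$$

**Lemma 5.2.** *We have $\dfrac{3q+1}{3q+2}=h(1,1)\le h(z)\le1$ for all $z\neq0$.*

**Proof.** By homogeneity, assume $r=1$. On the ray through $(1,1)$ we then have $u=(1,1,-2)$. The density is proportional to $(t+2)^q(1-t)^{2q}$ on $(-2,1)$, and its mean is $-(3q+1)/(3q+2)$.

For the inequalities, continuity lets us assume that the $u_l$ are distinct. Then
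$$K(t):=\prod_l(t-u_l)=t^3-3t-d,\qquad |d|<2.$$
The cubic $K$ is positive between its two smallest roots, and $M=\mathbb E[t]$ for the density proportional to $K^q$ on that interval. For every polynomial $\chi$, integration by parts gives
$$\mathbb E[\chi'+q\chi K'/K]=0 .$$

The choice $\chi=K$ gives $\mathbb E[t^2]=1$, so $h\le1$. The choice $\chi=1$ gives $\mathbb E[(t^2-1)/K]=0$. For $\chi=(t-1)(t+2)$ we have $\chi K'=3(t+1)(K+d+2)$. Hence
$$(3q+2)M+3q+1=-3q(d+2)\,\mathbb E\Big[\frac{t+1}K\Big]=-\frac{3q(d+2)}2\,\mathbb E\Big[\frac{(t+1)^2}K\Big]\le0 .\qquad\square$$

By symmetry and Lemma 5.2, $M(1,0)=M(0,1)<0$. Thus
$$\phi_q(a,b)=a+b-\frac{M(a,b)}{M(1,0)}\tag{13}$$
is a positive multiple of (11).

**Theorem 5.2.** *Let $q\ge1$ and $\tau>0$. Put $\theta=12\tau^2/(1+3\tau^2)\in(0,4)$ and $\rho=\sqrt{(a-b)^2+\theta ab}$. Then*
$$|\phi_q(a,b)-(a+b-\rho)|\le\frac{\rho}{3q+1},$$
*and, for $(a,b)\notin Z$,*
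$$2-\sqrt\theta\le\frac{\phi_q(a,b)}{\min\{a,b\}}\le2+\tfrac54\sqrt\theta .$$

**Proof.** From (10), $r^2=(a-b)^2/3+\tau^2(a+b)^2$, so $r(a,b)/r(1,0)=\rho$. Hence
$$\phi_q(a,b)=a+b-\rho\,\frac{h(a,b)}{h(1,0)} .$$
Lemma 5.2 gives $|h(a,b)/h(1,0)-1|\le1/(3q+1)$, which is the first estimate. It also gives $\phi_q(1,1)\ge2-\sqrt\theta$ and $-\phi_q(-1,-1)\le2+\frac54\sqrt\theta$. Now apply (3). □

Up to sign, the limits $a+b-\rho$ are the Kanzow–Kleinmichel functions. The choice $\tau=1/\sqrt3$ gives the Fischer–Burmeister function.

## 6. Examples

(1) *The function of [7,8].* The pieces of $\psi$ differ, up to sign, by
$$\frac{(b-a)^3}{ab},\qquad\frac{(a+3b)^2}{b},\qquad\frac{(3a+b)^2}{a}.$$
By Theorem 5.1, $\psi$ is a multiple of (11) with $(q_1,q_2,q_3)=(1,1,0)$ and $\tau=2/3$. It loses a derivative because its third piece is linear.

(2) *A $C^2$ replacement.* For $q=1$ and $\tau=1$, formula (13) gives, for $z\neq0$,
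$$4\phi_1(a,b)=\begin{cases}3a-a^2/b,& b\ge a,\ a+2b\ge0,\\ 3b-b^2/a,& a\ge b,\ 2a+b\ge0,\\ 8(a+b)-\dfrac{ab}{a+b},&\text{otherwise.}\end{cases}$$
The first and third pieces now differ by $-(a+2b)^3/(b(a+b))$. This function equals $\psi$ on the half-plane $a+b\ge0$. By Theorem 3.1 it has all four properties stated in [8, Proposition 2.1], with $\alpha^2+\beta^2\ge2$ in the last one. By Proposition 2.1 and Theorem 4.1, no Lipschitz piecewise rational function with these properties and linear denominators is $C^3$ away from the origin.

(3) *Higher degrees.* Keep $\tau=1$. Let $H$ be the largest of $a$, $b$ and $-a-b$, and let $\Pi$ be the product of the other two. Evaluating (5) gives Table 1. Its last two columns are the constants in (3).

**Table 1.** The first extremal functions.

| $q$ | $\phi_q-(a+b-H)$ | Smoothness off the origin | $\phi_q(1,1)$ | $-\phi_q(-1,-1)$ |
|---|---|---|---|---|
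| 1 | $\dfrac{\Pi}{4H}$ | $C^2$ | $1/2$ | $31/8$ |
| 2 | $\dfrac{27H\Pi}{5(16H^2-\Pi)}$ | $C^4$ | $2/5$ | $134/35$ |
| 3 | $\dfrac{\Pi(341H^2-14\Pi)}{128H(7H^2-\Pi)}$ | $C^6$ | $23/64$ | $487/128$ |

## 7. Conclusions

For piecewise rational NCP functions of type $(p,q)$ that are comparable to the minimum near the origin, the best smoothness away from the origin is $C^{2\min\{q,p-1\}}$. Three sectors attain it, and further pieces or curved boundaries cannot improve it. Requiring concavity and homogeneity does not lower the optimum.

We have classified only the homogeneous extremal functions on three sectors of angle less than $\pi$. Their classification on more sectors remains open, as does the effect of the extra derivatives on the practical behaviour of QP-free methods.
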